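# A SHARP CONDITION ON THE SWITCHING COST FOR THE EXISTENCE OF PIECEWISE CONTINUOUS OPTIMAL CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A control is charged for its maximum rate of variation between jumps, and each jump is charged a concave function $\theta$ of its size. For free-endpoint problems with prescribed moduli of continuity, we find the necessary and sufficient condition on $\theta$ for a piecewise continuous optimal control always to exist. The control sets must satisfy a local regularity condition, but may be non-convex or time-dependent. For continuous data that are Lipschitz in the state, a cost equal to the square root of the jump is enough, and no smaller order will do.

## 1. Introduction

We study the system

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad u(t)\in M(t),\tag{1}$$

on a fixed interval $[0,T]$, with $x\in\mathbb R^n$, $u\in\mathbb R^r$, and the cost

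$$I(u)=J(u)+\Phi(u),\qquad J(u)=\int_0^T f_0(t,x(t),u(t))\,dt.\tag{2}$$

The standing hypotheses are those of Noussair [10]. The sets $M(t)$ are non-empty, compact and piecewise continuous in the Hausdorff metric. The functions $f$, $\partial f/\partial x$ and $f_0$ are continuous, and for $u\in M(t)$ we have $f_0\ge0$ and $(x,f)\le C(1+|x|^2)$. All trajectories then stay in a closed ball $B$.

Controls are taken to be right-continuous, and continuous at $T$. The constraint in (1) is imposed at the continuity points of $M$. Let $\Omega$ be the set of such controls that have finitely many jumps and are Lipschitz between them, and let $S(u)$ be the largest of the Lipschitz constants of the pieces. We always assume $\Omega\ne\emptyset$. We take

$$\Phi(u)=\Theta(u)+\gamma S(u),\qquad \Theta(u)=\sum_{0<t<T}\theta\big(|u(t)-u(t-)|\big),\tag{3}$$

where $\gamma>0$, and $\theta$ is concave on $[0,\infty)$ with $\theta(0)=0$ and $\theta(s)>0$ for $s>0$. We allow $\theta(0+)>0$.

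A *modulus* is a continuous concave function from $[0,\infty)$ to itself that vanishes exactly at $0$. Given moduli $\omega$ and $\rho$, the problem is *of type* $(\omega,\rho)$ if, for some $C$ and all $t\in[0,T]$, $x,x'\in B$, $y,z\in M(t)$,

$$\begin{aligned}|f(t,x,y)-f(t,x,z)|+|f_0(t,x,y)-f_0(t,x,z)|&\le C\omega(|y-z|),\\ |f_0(t,x,y)-f_0(t,x',y)|&\le C\rho(|x-x'|).\end{aligned}\tag{4}$$

By uniform continuity, every problem is of some type.

We call $M$ *regular* if each $(t^*,z^*)\in[0,T]\times\mathbb R^r$ has a relatively open neighbourhood $D\times U$ in which one of the following holds.

**(R1)** On each side of $t^*$ in $D$, the set $P=M(t)\cap U$ is independent of $t$. Moreover, for some $\kappa\ge1$, any $y,z\in P$ sufficiently near $z^*$ are joined in $P$ by a path of length at most $\kappa|y-z|$.

**(R2)** There are $\nu\in\mathbb R^r$ and $s_0>0$ such that $z+s(\nu+e)\in M(t)$ whenever $t\in D$, $z\in M(t)\cap U$, $|e|\le1$ and $0\le s\le s_0$.

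Condition (R1) covers piecewise constant $M$ whose values are convex sets, finite sets, finite unions of polytopes or compact $C^1$ manifolds. Condition (R2) covers continuously moving convex sets with non-empty interior.

A fixed charge per switch was studied by Blatt [2]. Noussair [10, Theorem 3] proved that $I$ attains its minimum on $\Omega$ when $\theta$ is constant on $(0,\infty)$. His argument needs this constant and $\gamma$ to be positive, and it rests on the fact that a bound on $\Phi$ bounds the number of jumps. The same kind of cost was used for Darboux–Goursat systems in [7].

When $\theta(0+)=0$ there is no such bound. Matula [8] and Caponigro, Ghezzi, Piccoli and Trélat [3] penalize the total variation and obtain optimal controls of bounded variation, which need not be piecewise continuous. Ambrosio's compactness theorem [1, Chapter 4] also allows infinitely many jumps.

The closest finiteness results known to us concern scalar least-squares fitting, without dynamics or constraints. Gobbino and Picenni [6] treat pure jump functions with $\theta(s)=\sqrt s$. Giga and his coauthors [4], [5] treat costs such as $s/(1+s)$.

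We prove that, for regular $M$, every problem of type $(\omega,\rho)$ has an optimal control in $\Omega$ if and only if

$$\varepsilon(s):=\frac1{\theta(s)}\,\rho\!\left(\frac{s\,\omega(s)}{\theta(s)}\right)\longrightarrow0\qquad(s\downarrow0).\tag{5}$$

If $\theta(0+)>0$, then (5) is automatic and regularity is not needed, so Noussair's theorem is included. If $f_0$ is Lipschitz in $x$, then $\theta(s)=\sqrt s$ satisfies (5) for every $\omega$. The reason is that a small jump can be exchanged for a slightly larger rate of variation over a short time.

## 2. Main results

Put $q(s)=\theta(s)/s$, a non-increasing function. Each $\phi\in\{\theta,\omega,\rho\}$ is non-decreasing, lower semicontinuous and countably subadditive. For $\lambda,s,h\ge0$ and $a>0$,

$$\min(1,\lambda)\phi(s)\le\phi(\lambda s)\le\max(1,\lambda)\phi(s),\qquad \theta(a+h)\le\theta(a)+q(a)h.\tag{6}$$

Condition (5) implies $q(0+)=\infty$. Indeed, if $q\le\beta$, then $\varepsilon(s)\ge\rho(\omega(s)/\beta)/(\beta s)$, which is bounded away from $0$ for $s\le1$.

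**DEFINITION.** Let $\Omega^*$ be the set of functions
$$u=w+\sum_k a_k\mathbf 1_{[t_k,T]}$$
satisfying the constraint in (1), where $w$ is Lipschitz, the $t_k\in(0,T)$ are distinct, and $\sum|a_k|$ and $\Theta(u)=\sum\theta(|a_k|)$ are finite. Let $S(u)$ be the Lipschitz constant of $w$, and define $I(u)$ by (2) and (3).

Thus $\Omega$ consists of the members of $\Omega^*$ with finitely many jumps.

**LEMMA 1.** *For a problem of type $(\omega,\rho)$ there is $L>0$ such that*

$$|J(u)-J(v)|\le L\rho\Big(\int_0^T\omega(|u-v|)\,dt\Big),\qquad u,v\in\Omega^*.\tag{7}$$

PROOF. Let $Y$ be the integral in (7). By (4) and Gronwall's inequality, the two trajectories differ by at most $C_1Y$. Hence $|J(u)-J(v)|\le CT\rho(C_1Y)+CY$. Since $Y$ is bounded independently of $u$ and $v$, (6) bounds both terms by a multiple of $\rho(Y)$. ∎

The next lemma is a one-dimensional version of Ambrosio's theorem. We include a direct proof.

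**LEMMA 2.** *If $q(0+)=\infty$, then $I$ attains its minimum on $\Omega^*$.*

PROOF. Let $u_j=w_j+\sum_k a_{jk}\mathbf 1_{[t_{jk},T]}$ be a minimizing sequence, with $\Phi(u_j)\le K$. List the jumps in order of decreasing size, adding zero terms if necessary. At most $K/\theta(\delta)$ jumps exceed $\delta$, and the others have total size at most $K/q(\delta)$. Thus $\sum_{k>m}|a_{jk}|\to0$ as $m\to\infty$, uniformly in $j$.

Pass to a subsequence along which $w_j\to w$ uniformly, and $a_{jk}\to a_k$, $t_{jk}\to t_k$ for every $k$. Outside a countable set, $u_j$ converges to $u=w+\sum a_k\mathbf 1_{[t_k,T]}$. Combine terms with equal $t_k$, absorb those with $t_k=0$ into $w$, and discard those with $t_k=T$.

Subadditivity and Fatou's lemma give $\Theta(u)\le\liminf\Theta(u_j)$, and clearly $S(u)\le\liminf S(u_j)$. The constraint holds outside a countable set, and hence at every continuity point of $M$. Finally, $J(u_j)\to J(u)$ by (7) and bounded convergence. ∎

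**LEMMA 3.** *Suppose that the problem is of type $(\omega,\rho)$, that $M$ is regular, and that (5) holds. Then every minimizer $u$ of $I$ on $\Omega^*$ belongs to $\Omega$.*

PROOF. Suppose that the jump times accumulate at $t^*$. We shall use only (7), the form of $\Phi$ and the regularity of $M$, all of which are preserved by reversing time. We may therefore assume that the jump times accumulate from the right. Put $z^*=u(t^*)$.

If $v\in\Omega^*$ and $\int\omega(|u-v|)\,dt\le C\omega(s)/q(s)$ with $C\ge1$, then minimality, (6) and (7) give

$$\Theta(u)-\Theta(v)\le\gamma\big(S(v)-S(u)\big)+LC\varepsilon(s)\theta(s).\tag{8}$$

We distinguish three cases. In the first two, $\tau$ is a jump time tending to $t^*$ from the right, and $b$ is the size of that jump, so that $b\to0$.

**(I) Condition (R2) holds at $(t^*,z^*)$.** Write the jump as $be$, with $|e|=1$. Put
$$\ell=\frac{2\gamma(|\nu|+1)}{q(b)},\qquad \lambda(t)=\Big(1-\frac{|t-\tau|}{\ell}\Big)_+ .$$
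If $u$ jumps at $t^*$, redefine $\lambda(t)=0$ for $t<t^*$. Let
$$v=u+b\lambda\,(\nu-e\mathbf 1_{[\tau,T]}).$$
Since $\ell\to0$, we eventually have $(t,u(t))\in D\times U$ wherever $\lambda(t)\neq0$. Hence $v\in\Omega^*$ by (R2).

The jump at $\tau$ has disappeared. The only other jump that can change is an existing one at $t^*$, and by (6) its cost rises by $O(b)=o(\theta(b))$. Also
$$\gamma\big(S(v)-S(u)\big)\le\gamma(|\nu|+1)\frac b\ell=\frac{\theta(b)}2,\qquad \int\omega(|u-v|)\,dt\le2(|\nu|+1)\ell\,\omega(b).$$
Now (8) gives $\theta(b)\le\theta(b)/2+o(\theta(b))$, a contradiction.

In the remaining cases (R1) holds at $(t^*,z^*)$. Let $P$ be the set belonging to the right side of $t^*$. It is relatively closed in $U$, so it contains $z^*$ and all values and left limits of $u$ just to the right of $t^*$. Put $\Lambda=2(1+\gamma)\kappa$.

**(II) Condition (R1) holds and $\sigma=S(u)>0$.** We fill the jump with a path and then make up the resulting delay. Put $\ell=\Lambda/q(b)$ and $d=\kappa b/\sigma$. Let $\tilde u=u$ on $[\tau,T]$. On $[\tau-d,\tau]$, let $\tilde u$ run in $P$ from $u(\tau-)$ to $u(\tau)$ with speed at most $\sigma$.

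Let $\varphi$ be the increasing affine map of $[\tau,\tau+\ell]$ onto $[\tau-d,\tau+\ell]$. Its slope is $1+d/\ell$, and $t-d\le\varphi(t)\le t$.

Call a jump of size $a$ *large* if $q(a)<1/\ell$. There are finitely many large jumps. Let $\tau'$ be the time of the first one in $(\tau,\tau+\ell)$, or put $\tau'=\tau+\ell$ if there is none. Define $v=\tilde u\circ\varphi$ on $[\tau,\tau')$, and $v=u$ elsewhere. Then $v\in\Omega^*$, $v$ is continuous at $\tau$, and
$$S(v)-S(u)\le\sigma d/\ell=\kappa b/\ell .$$

The jumps of $u$ at times $t$ with $\tau<t<\varphi(\tau')$ reappear in $v$ with the same sizes. If $\tau'=\tau+\ell$, no other jump changes. Otherwise the remaining jumps in $(\tau,\tau')$ are deleted, and the large jump at $\tau'$ grows by at most $\sigma d=\kappa b$ plus their total size. By subadditivity and (6), in either case
$$\Theta(u)-\Theta(v)\ge\theta(b)-\kappa b/\ell .$$

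No jump in $(\tau,\tau')$ is large, so these jumps have total size at most $\ell\,\Theta(u)$. For $t\in[\tau,\tau')$, the distance $|u(t)-v(t)|$ is at most $\kappa b$ plus the total size of the jumps of $\tilde u$ in $(t-d,t]$. Integration gives
$$\int|u-v|\,dt\le\kappa b\ell+d\ell\,\Theta(u)=C_2b\ell,\qquad C_2=\kappa\big(1+\Theta(u)/\sigma\big).$$
Since $\omega(y)\le\omega(b)(1+y/b)$, it follows that $\int\omega(|u-v|)\,dt\le(1+C_2)\ell\,\omega(b)$. Hence (8) yields
$$\theta(b)\le(1+\gamma)\kappa b/\ell+o(\theta(b))=\theta(b)/2+o(\theta(b)),$$
again a contradiction.

**(III) Condition (R1) holds and $S(u)=0$.** For an interval $W$, let $V(W)$ be the total size of the jumps in $W$. Put $R(t)=V((t^*,t])$, and let $E(t)$ be the total cost of the jumps in $(t^*,t]$. Then $R(t)>0$ for $t>t^*$, $R(t^*+)=0$, and $E\ge\theta(R)$.

We first show that

$$(t-t^*)\,q(R(t))\le\Lambda\quad\text{for all }t>t^*\text{ sufficiently near }t^*.\tag{9}$$

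Suppose that the inequality fails at $t$. Fix a jump time in $W_0=(t^*,t]$, and let $W_{j+1}$ be the left-open, right-closed half of $W_j$ containing it. The numbers $h_j=|W_j|\,q(V(W_j))$ satisfy $h_0>\Lambda$, $h_{j+1}\ge h_j/2$ and $h_j\to0$. So one of these intervals, $W=(t',t'']$, satisfies
$$\Lambda<|W|\,q(V)\le2\Lambda,\qquad V=V(W)\le R(t).$$

Replace $u$ on $W$ by a path in $P$ from $u(t')$ to $u(t'')$, of length at most $\kappa V$ and of constant speed. The resulting control $v$ satisfies
$$\Theta(u)-\Theta(v)\ge\theta(V),\qquad \gamma S(v)\le\frac{\gamma\kappa V}{|W|}\le\frac{\theta(V)}2,$$
$$\int\omega(|u-v|)\,dt\le|W|\,\omega\big((\kappa+1)V\big)\le2\Lambda(\kappa+1)\frac{\omega(V)}{q(V)}.$$
This contradicts (8) when $R(t)$ is small, and proves (9).

We next merge the jumps near $t^*$ into one, a type of comparison used in [4] and [6]. Take $t_0>t^*$ near $t^*$, and put
$$s=R(t_0),\qquad Q=q(s),\qquad \eta=L\varepsilon(s),\qquad t_1=t_0+2\Lambda/Q .$$
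As $t_0\downarrow t^*$, we have $t_1\to t^*$ and $\eta\to0$. For $t\in[t_0,t_1]$, compare $u$ with the control that equals $z^*$ on $[t^*,t)$ and $u$ elsewhere. By (7),
$$E(t)\le\theta(R(t))+L\rho\Big(\int_{t^*}^t\omega(R)\Big).$$
By (9) and (6),
$$\int_{t^*}^t\omega(R)\le\frac{\omega(s)}Q\Big(\Lambda+\frac Qs\int_{t_0}^tR\Big).$$
Since $\Lambda\ge1$, another use of (6) gives $E\le\theta(R)+G$ on $[t_0,t_1]$, where
$$G(t)=\eta\Lambda\theta(s)+\eta Q^2\int_{t_0}^tR .$$
Thus the function $H=(E-G)/R$ satisfies $H\le q(R)$ on $[t_0,t_1]$.

At a jump of size $a$ at a time $t\in(t_0,t_1]$, we have
$$R(t)H(t)=R(t-)H(t-)+a\,q(a),\qquad q(a)\ge q(R(t))\ge H(t).$$
Since $R(t)=R(t-)+a$, this gives $H(t)\ge H(t-)$.

The functions $E$ and $R$ are pure jump functions, $G$ is Lipschitz, and $R\ge s$ on $[t_0,t_1]$. By the chain rule for functions of bounded variation [1, Theorem 3.96], the non-atomic part of $dH$ is $-(G'/R)\,dt=-\eta Q^2dt$. As $H(t_0)\ge(1-\eta\Lambda)Q$, we obtain
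$$H(t_1)\ge H(t_0)-\eta Q^2(t_1-t_0)\ge(1-3\eta\Lambda)Q .$$
But (9) gives $H(t_1)\le q(R(t_1))\le Q/2$. These inequalities are incompatible for small $\eta$. ∎

The next two lemmas provide the counterexamples.

**LEMMA 4.** *Suppose that $\beta=q(0+)<\infty$. There are $A>0$ and a $C^\infty$ function $g:[0,T]\to[0,1]$ such that neither of the following problems, with $f=0$, has an optimal control in $\Omega$:*

(a) $M=[0,1]$ *and* $f_0=A|u-g(t)|$;

(b) $M(t)=[-1,g(t)]$ *and* $f_0=A(g(t)-u)$.

PROOF. Choose $h>0$ with $5h\le T$ and $3\beta h<\gamma$, and put $A=2\beta/h$. Let $\theta'$ denote the left derivative, so that $0\le\theta'\le\beta$ and $\theta'(0+)=\beta$. Choose a smooth non-decreasing $g$ that vanishes exactly on $[0,2h]$, equals $1$ on $[3h,T]$, and satisfies

$$\beta-\theta'(2g(t))<A(t-2h)\qquad(t>2h).\tag{10}$$

This is automatic for $t>5h/2$. For the other $t$ it holds if $g$ rises from $0$ slowly enough.

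Suppose that $u\in\Omega$ is optimal for (a), and let $m=\inf_{[h,2h)}u$. Replacing $u$ by $(u-m)_+$ on $[0,2h)$ lowers $J$ by at least $2\beta m$ and raises $\Phi$ by at most $\beta m$. Thus $m=0$, and a one-sided limit of $u$ vanishes at some $t'\in[h,2h]$. Replacing $u$ by $0$ on $[0,t')$ does not raise $\Phi$, so optimality forces $u=0$ on $[0,h)$. The symmetric argument gives $u=1$ on $[4h,T]$.

Take a fine partition of $[h,4h]$, and on each subinterval replace $u$ by its value at the left end. This makes $S$ zero, raises $\Theta$ by at most $3\beta hS(u)$, and changes $J$ arbitrarily little. Since $3\beta h<\gamma$, we must have $S(u)=0$.

Hence $u$ is a step function. Let its first jump be from $0$ to $a>0$, at time $\tau$. Postponing this jump slightly leaves $\Phi$ unchanged, so $|a-g(\tau)|\le g(\tau)$. Thus $a\le2g(\tau)$ and $\tau>2h$. By (10), there is $\tau'\in(2h,\tau)$ with $\beta-\theta'(a)<A(\tau-\tau')$.

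Replace $u$ on $[\tau',\tau)$ by a constant $y$ with $0<y<\min(a,g(\tau'))$. Then $J$ falls by $Ay(\tau-\tau')$, while $\Phi$ rises by
$$\theta(y)+\theta(a-y)-\theta(a)\le y\big(\beta-\theta'(a)\big).$$
This contradicts optimality.

In (b) we again have $f_0=A|u-g(t)|$ on $M(t)$. Comparison with $u_+$ shows that an optimal $u$ is non-negative, so it vanishes on $[0,2h]$. All the remaining comparisons above respect $u\le g$, because $g$ is non-decreasing and equals $1$ on $[3h,T]$. The same contradiction follows. ∎

**LEMMA 5.** *Suppose that $q(0+)=\infty$ and that (5) fails. Then some problem of type $(\omega,\rho)$, with $n=r=1$ and $M=[0,1]$, has no optimal control in $\Omega$.*

PROOF. There is $c>0$ such that $\varepsilon(a)\ge c$ for arbitrarily small $a$. This forces $\theta(0+)=0$. For such $a$ we also have $\rho(\omega(a))/a\ge cq(a)$ once $q(a)\ge1$. Since $\rho\circ\omega$ is concave, it follows that $\rho(\omega(d))/d\to\infty$ as $d\downarrow0$.

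Put
$$\mu=\min(1,\gamma/32),\qquad A=\frac2{c\mu},\qquad \eta_k=2^{-k-2},\qquad \tau_k=2^{-k-1}T\qquad(k\ge1).$$
We choose positive numbers $a_k$ and $z_k$ inductively, writing $q_k=q(a_k)$ and $\ell_k=\gamma/(4q_k)$. Take $a_k$ with $\varepsilon(a_k)\ge c$, so small that
$$a_k\le2^{-k},\qquad\theta(a_k)\le2^{-k},\qquad \ell_k\le\tau_k/4,\qquad\theta(a_k)<\eta_kz_j\ \text{ for all }j<k.$$
Then take $z_k>0$ such that, for $d>0$,

$$A\rho\Big(\frac{\eta_k\gamma\,\omega(d)}{16q_k}\Big)\le Z\le\frac{q_kd}{\eta_k}\quad\Longrightarrow\quad Z\ge z_k.\tag{11}$$

This is possible because the two inequalities on the left bound $\rho(\omega(d))/d$ from above. They therefore bound $d$, and hence $Z$, away from zero.

The intervals $W_k=(\tau_k-\ell_k,\tau_k+\ell_k)$ are disjoint and lie in $(0,T/2)$. Put $\delta_k=\eta_k\ell_k/2$ and $g=\sum a_k\mathbf 1_{[\tau_k,T]}$. Form $g_+$ by replacing the $k$th step, for every $k$, with a linear rise on $[\tau_k-\delta_k,\tau_k]$. Form $g_-$ in the same way using $[\tau_k,\tau_k+\delta_k]$. Both functions are continuous, and $g_-\le g\le g_+$. The problem
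$$f=\omega\big(\operatorname{dist}(u,[g_-(t),g_+(t)])\big),\qquad x_0=0,\qquad f_0=\frac{2A}T\rho(|x|)$$
is of type $(\omega,\rho)$. The partial sums of $g$ belong to $\Omega$, and their costs tend to $E^*=\sum\theta(a_k)$. It is therefore enough to show that $I(u)>E^*$ for every $u\in\Omega$.

Given $u\in\Omega$, let $V_k$ be the total size of its jumps in $W_k$. Put
$$d_k=(a_k-V_k)_+,\qquad Z=\gamma S(u)+A\rho\big(x(T/2)\big).$$
The jumps in $W_k$ cost at least $\theta(V_k)\ge\theta(a_k)-q_kd_k$, and $x$ is non-decreasing. Hence

$$I(u)\ge E^*+Z-\sum_kq_kd_k.\tag{12}$$

We claim that, for $\eta_k\le\eta\le1$,

$$d_k>0\ \text{ and }\ q_kd_k\ge\eta Z\quad\Longrightarrow\quad Z\ge A\rho\Big(\frac{\eta\gamma\,\omega(d_k)}{16q_k}\Big).\tag{13}$$

Indeed, the hypothesis gives $S(u)\le q_kd_k/(\eta\gamma)$. For $\eta\ell_k/2<h<\eta\ell_k$, it follows that
$$u(\tau_k+h)-u(\tau_k-h)\le V_k+2hS(u)\le a_k-d_k/2 .$$
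At the two times $\tau_k\pm h$ we have $g_-=g=g_+$, and the values of $g$ differ by $a_k$. So the two values of $|u-g|$ have sum at least $d_k/2$, and the two values of $f$ have sum at least $\omega(d_k)/2$. Integration in $h$ gives $x(T/2)\ge\eta\ell_k\omega(d_k)/4$, which proves (13).

We use (13) three times. First, $u$ has finitely many jumps, so some $d_k$ is positive. Thus (13) rules out $Z=0$.

Second, $q_kd_k\le Z/2$ for every $k$. Otherwise (13) with $\eta=1/2$, together with (6), would give
$$Z\ge A\mu\frac{d_k}{a_k}\,\rho\Big(\frac{\omega(a_k)}{q_k}\Big)\ge A\mu c\,q_kd_k=2q_kd_k>Z .$$

Third, if $q_kd_k\ge\eta_kZ$, then (13) and (11) give $z_k\le Z\le\theta(a_k)/\eta_k$. By the choice of the $a_k$, this can happen for at most one $k$.

Consequently $\sum q_kd_k\le Z/2+Z\sum\eta_k=3Z/4$, and (12) gives $I(u)\ge E^*+Z/4>E^*$. ∎

**THEOREM 6** (*Criterion for existence*). *Fix $T,\gamma>0$, a switching cost $\theta$ as in (3), and moduli $\omega,\rho$.*

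(a) *If (5) holds, every problem of type $(\omega,\rho)$ with regular $M$ and $\Omega\ne\emptyset$ has a control $u^*\in\Omega$ such that*
$$I(u^*)=\inf_\Omega I=\inf_{\Omega^*}I.$$
*Moreover, every minimizer in $\Omega^*$ lies in $\Omega$. If $\theta(0+)>0$, the regularity of $M$ may be omitted.*

(b) *If (5) fails, there is a problem of type $(\omega,\rho)$, with $n=r=1$ and $M=[0,1]$, for which $\inf_\Omega I$ is not attained.*

PROOF. Since (5) implies $q(0+)=\infty$, part (a) follows from Lemmas 2 and 3. If $\theta(0+)>0$, then $\Omega^*=\Omega$ and Lemma 2 suffices.

Part (b) follows from Lemma 5 if $q(0+)=\infty$, and from Lemma 4(a) otherwise. The data in Lemma 4(a) are Lipschitz, and hence of every type. ∎

**COROLLARY 7.** *Consider problems with regular $M$ and $\Omega\neq\emptyset$. In each row below, all problems of the class have an optimal control in $\Omega$ if and only if $\theta$ satisfies the stated condition as $s\downarrow0$.*

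| | Hypothesis added to the standing ones | Condition |
|---|---|---|
| (i) | None | $\theta(0+)>0$ |
| (ii) | $f_0$ is Lipschitz in $x$ | $\liminf\theta(s)/\sqrt s>0$ |
| (iii) | Type $(s^\alpha,s^{\alpha'})$, where $0<\alpha,\alpha'\le1$ | $\theta(s)/s^p\to\infty$, where $p=\alpha'(1+\alpha)/(1+\alpha')$ |
| (iv) | $f$ and $f_0$ are $C^\infty$ | $\theta(s)/s\to\infty$ |

PROOF. (i) Sufficiency is contained in Theorem 6. If $\theta(0+)=0$, choose $a_k\downarrow0$ with $\sum\theta(a_k)<\infty$. Put $\omega(s)=s$ and $\rho(s)=\sum\theta(a_k)\min(1,sq(a_k)/a_k)$. Then $\varepsilon(a_k)\ge1$, and Theorem 6(b) applies.

(ii) Here $\rho(s)=s$, so $\varepsilon(s)=s\omega(s)/\theta(s)^2$. Under the stated condition this tends to $0$ for every $\omega$. Otherwise choose $a_k\downarrow0$ such that the numbers $e_k=\theta(a_k)^2/a_k$ are summable. The modulus $\omega(s)=\sum e_k\min(1,s/a_k)$ gives $\varepsilon(a_k)\ge1$.

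(iii) Here $\varepsilon(s)=(s^p/\theta(s))^{1+\alpha'}$.

(iv) Sufficiency follows from (iii) with $\alpha=\alpha'=1$. Necessity follows from Lemma 4(b), whose control set satisfies (R2). ∎

*Remark 1.* Row (i) concerns a single cost that must serve all problems. For any individual problem with regular $M$, the fixed charge can be replaced by one that vanishes with the jump. Indeed, $\theta(s)=\sqrt s+\sqrt{\rho(\sqrt s)}$ gives $\varepsilon(s)\le\sqrt{\rho(\sqrt s)}$ as soon as $\omega(s)\le1$.

*Remark 2.* If $\theta(0+)=0$, some restriction on $M$ is unavoidable, even for smooth data. Construct $g$ and $g_\pm$ as in Lemma 5, but now with
$$a_k\le2^{-k},\qquad\theta(a_k)\le\tau_k/16,\qquad\delta_k\le\tau_k/4,\qquad a_k/\delta_k\to\infty.$$
Let $M(t)=[g_-(t),g_+(t)]\cup\{2\}$ and $f=0$. Let $f_0(u)\ge0$ be smooth, zero on $[0,1]$, and equal to $1+\theta(2)/T$ at $2$.

No Lipschitz function lies between $g_-$ and $g_+$ near $0$. Thus each $u\in\Omega$ equals $2$ up to a first exit time $\tau>0$, where we put $\tau=T$ if $u\equiv2$. Replace $u$ by $g$ from a small time $\tau'>0$ until $\tau$. Then $J$ falls by $(\tau-\tau')f_0(2)$. The rise in $\Phi$ is at most
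$$3\sum_{\tau_k-\delta_k\le\tau}\theta(a_k)\le\tau/2,$$
plus $\theta(2)$ if $\tau=T$. So every $u\in\Omega$ can be improved.

*Remark 3.* Suppose that (5) holds and that $M$ is a fixed convex set. Then the number of switches can be bounded explicitly. Let an optimal $u$ have a jump $be$ at $\tau$, with $|e|=1$. Compare $u$ with the nearest-point projection onto $M$ of
$$u(t)-be\,\big(1-(t-\tau)/\ell\big)_+\mathbf 1_{[\tau,T]}(t),\qquad \ell=2\gamma/q(b).$$
The projection is non-expansive, so (8) gives $\varepsilon(b)\ge1/(2L\max(1,2\gamma))$. Let $b_0>0$ be the infimum of all $b$ satisfying this inequality. Then $u$ has at most $I(u_0)/\theta(b_0)$ jumps, for any $u_0\in\Omega$. Lower bounds of this kind on jump sizes are known for finite-dimensional least squares; see Nikolova [9].

*Remark 4.* Necessity in row (iv) uses a moving interval, and we do not assert it for smooth data with fixed $M$. The results of [4] and [5] show that, for unconstrained scalar least squares, certain costs with $q(0+)<\infty$ also give finitely many jumps. By Lemma 4, no such cost suffices for all the control problems considered here.
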